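\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Second-order bounds for the M/M/$s$ queue with dependent rates:\\ the sharp factor $9/8$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider an M/M/$s$ queue with $k$ uncertain rates: the arrival rates of its customer streams and possibly the service rate. We know the mean, variance and range of each rate, but nothing about their dependence, and the queue is stable throughout the ranges. For one rate, or for an independent arrival and service rate, explicit two-point distributions are known to maximize the expected waiting time (including service). We determine exactly how much these distributions can lose under dependence. Their best coupling is within a factor $9k(k+1)/(2(2k+1)^2)<9/8$ of the worst case, and heavy-traffic examples show that this factor cannot be lowered for any $s$ and $k$. The true worst case requires at most $k+1$ scenarios, and sometimes exactly that many. For the delay before service, with a known service rate, the factor is below $2.6$ unless $s=2$, where the best factor is $k$.

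\medskip\noindent
{\it Key words:} Second-order bounds, M/M/$s$ queue, dependence uncertainty, comonotonicity, parametric uncertainty
\end{abstract}

\section{Introduction}
A service system rarely has just one uncertain parameter. Demand comes from several customer streams, each with its own forecast error, and the speed of the servers has to be estimated too. These errors need not be independent. An outage, for instance, can raise the number of calls and lengthen them on the same day. A planner may have a good idea of the mean and variance of every rate and still know little about their joint behavior.

For a single uncertain arrival rate with given mean, variance and range, van Eekelen, Hanasusanto, Hasenbein and van Leeuwaarden \cite{EHHL} proved that the expected waiting time in the M/M/$s$ queue is maximized by an explicit two-point distribution. They also showed that, for an independent arrival and service rate, the worst case is the product of two such distributions. We ask how far these results extend when independence is dropped.

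Our contributions are the following. Suppose that there are $k$ uncertain rates, and that the queue is stable for all values in their ranges. Let $T$ be the largest expected waiting time, including service, that is consistent with the marginal information. Let $B$ be the largest value that results from coupling the two-point distributions of \cite{EHHL}; it is an explicit average over $k+1$ scenarios. For every number of servers, we prove that the supremum of $T/B$ over all instances is
\begin{equation}\label{eq:ck}
c_k:=\frac{9k(k+1)}{2(2k+1)^2}=\frac98\Big(1-\frac1{(2k+1)^2}\Big).
\end{equation}
The value $c_1=1$ is the theorem of \cite{EHHL}. For one arrival rate and one service rate the constant is $c_2=27/25$, and $c_k$ increases to $9/8$. Thus no coupling of the two-point distributions solves the dependent problem in general. On the other hand, $c_kB$ is a closed-form upper bound that exceeds the worst case by less than $12.5\%$, however many rates there are.

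Two further results mark the limits of the two-point theory. First, the worst case is always attained with $k+1$ scenarios, and this number cannot be reduced. Second, the convex derivative on which \cite{EHHL} relies does not by itself give a constant that is bounded in $k$. For a known service rate it gives the factor $k$, which is sharp for the delay before service in the M/M/2 queue. For every other number of servers, the factor for the delay is at most $3\sqrt3/2$.

Section~\ref{sec:lit} reviews related work. Section~\ref{sec:main} establishes the constant \eqref{eq:ck}. Section~\ref{sec:shape} studies the true worst-case distribution, Section~\ref{sec:delay} treats the delay, and Section~\ref{sec:concl} concludes.

\subsection{Related literature}\label{sec:lit}
We draw on three lines of work.

{\it Random rates and second-order bounds.}
Random arrival rates are a common model for forecast error and overdispersion \cite{ADL,JK,Whitt}. The closest work to ours is \cite{EHHL}, whose results we quote with the numbering of the arXiv version. The two-point distributions used there belong to the classical theory of moment problems \cite{KN}. They also appear in stochastic programming \cite{BD} and underlie Bennett's inequality \cite{Ben}. Under independence, one can replace the variables by their two-point versions one at a time, as in \cite{Ben} and \cite[Theorem~3]{EHHL}. That argument is not available under dependence.

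{\it Unknown dependence.}
For fixed marginal distributions, the expectation of a supermodular function is maximized by the comonotone coupling \cite{Lor,Tchen}. For two-point marginals this yields a chain of $k+1$ scenarios; see Lov\'asz \cite{Lov} and Agrawal et al.\ \cite{ADSY}, who also point out that independence can be a poor approximation. If dispersion is measured by mean absolute deviation, each marginal has a version that is largest in convex order, and Long et al.\ \cite{LQZ} obtain an explicit joint worst case. With given variances there is no such largest marginal. Problems with marginal moments have therefore been treated computationally, by conic programming \cite{MRZ} or submodular minimization \cite{NPR}. We are not aware of an earlier sharp comparison between the worst case and the coupled two-point distributions.

{\it Convexity of the waiting time.}
Convexity of the M/M/$s$ performance measures in the load goes back to \cite{Gra,LC}, and convexity of the derivative of the waiting time is due to \cite{EHHL}. We also need the theorem of Harel and Zipkin \cite{HZ} that the \emph{reciprocal} of the expected waiting time is concave. Our proof combines these properties with the threshold rounding that defines the Lov\'asz extension \cite{Lov}. The new step is to average over the threshold with two different densities, one suited to concavity and the other to the variance constraint.

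\section{The sharp constant for the expected waiting time}\label{sec:main}
Section~\ref{sec:model} describes the model. Section~\ref{sec:general} proves an inequality for a general class of functions, which Section~\ref{sec:wait} applies to the waiting time. Section~\ref{sec:sharp} constructs matching examples, and Section~\ref{sec:broader} extends the upper bound to networks.

\subsection{The model}\label{sec:model}
With total arrival rate $\lambda$ and $s$ servers of rate $\mu$, where $0\le\lambda<s\mu$, the expected waiting time including service is
\begin{equation}\label{eq:W}
W(s,\lambda,\mu)=\frac1\mu+\frac{C(s,\lambda/\mu)}{s\mu-\lambda}=\frac1\mu\,w\Big(\frac\lambda\mu\Big).
\end{equation}
Here $C$ is the Erlang-C formula and $w(a):=W(s,a,1)$. As in \cite{EHHL}, the rates are drawn once and the queue then operates in steady state. We consider two models with $k$ uncertain rates.
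\begin{itemize}
\item[] \emph{Model I.} There are $k$ Poisson streams with rates $\Lambda_1,\dots,\Lambda_k$, and the service rate is known.
\item[] \emph{Model II} ($k\ge2$). There are $k-1$ such streams, and the service rate $M$ is uncertain too.
\end{itemize}
Every uncertain rate has a known mean and variance and lies in a known compact interval of $[0,\infty)$. We assume throughout that the queue is stable when all arrival rates are maximal and the service rate is minimal.

It is convenient to describe each rate by its \emph{slack}, the distance to its least favorable value. This is $\overline\lambda_i-\Lambda_i$ for an arrival rate with maximum $\overline\lambda_i$, and $M-\underline\mu$ for a service rate with minimum $\underline\mu$. The vector $X=(X_1,\dots,X_k)$ of slacks takes values in a box $\cX=\prod_i[0,d_i]$. The ambiguity set $\cP$ consists of all distributions on $\cX$ with
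\[
\E[X_i]=m_i,\qquad \operatorname{Var}(X_i)=\sigma_i^2,\qquad i=1,\dots,k,
\]
where we assume $0<\sigma_i^2<m_i(d_i-m_i)$. For a continuous function $f$ on $\cX$, the tight bound is
\[
T(f):=\max_{\P\in\cP}\E_\P[f(X)].
\]
The maximum exists by compactness.

In these coordinates, the two-point distribution of \cite{EHHL} puts mass $p_i$ at $0$ and mass $1-p_i$ at $b_i$, where
\[
p_i=\frac{\sigma_i^2}{m_i^2+\sigma_i^2},\qquad b_i=m_i+\frac{\sigma_i^2}{m_i}\in(0,d_i).
\]
Since $\E[X_i^2]=m_ib_i$, every distribution in $\cP$ satisfies
\begin{equation}\label{eq:identity}
\E\big[(1-X_i/b_i)^2\big]=1-m_i/b_i=p_i.
\end{equation}
Number the slacks so that $p_1\le\dots\le p_k$, and put $p_0=0$ and $p_{k+1}=1$. The comonotone coupling of the two-point distributions is $X_i^*=b_i\ind\{U>p_i\}$, with a single uniform variable $U$ on $[0,1]$. It takes the values $v_j=(b_1,\dots,b_j,0,\dots,0)$, $j=0,\dots,k$. With $\Delta_i:=f(v_{i-1})-f(v_i)$, it gives
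\begin{equation}\label{eq:B}
B(f):=\E[f(X^*)]=\sum_{j=0}^k(p_{j+1}-p_j)f(v_j)=f(v_k)+\sum_{i=1}^kp_i\Delta_i.
\end{equation}
The distribution of $X^*$ belongs to $\cP$, so $B(f)\le T(f)$. We write $T(W)$ and $B(W)$ when $f$ is the waiting time \eqref{eq:W}, expressed in the slacks.

\subsection{Bounding the expectation of a function with concave reciprocal}\label{sec:general}
We need three lemmas. The first is the one-dimensional bound.

\begin{lemma}[{\cite[Lemma~2(ii)]{EHHL}}]\label{lem:one}
If $\phi$ is continuously differentiable on $[0,d_i]$ and $\phi'$ is concave, then every distribution in $\cP$ satisfies $\E[\phi(X_i)]\le p_i\phi(0)+(1-p_i)\phi(b_i)$.
\end{lemma}

Recall that $f$ is supermodular if its increments in each coordinate are nondecreasing in the other coordinates. The second lemma is the usual greedy inequality for such functions \cite{Lov}.

\begin{lemma}\label{lem:chain}
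Let $f$ be supermodular and $0\le n\le k$. If $y\in\cX$ has $y_i\in\{0,b_i\}$ for all $i\le n$, then
\[
f(y)\le f(b_1,\dots,b_n,y_{n+1},\dots,y_k)+\sum_{i=1}^n\Delta_i\ind\{y_i=0\}.
\]
\end{lemma}
\begin{proof}
Raise the coordinates $1,\dots,n$ to $b_1,\dots,b_n$, in this order. Just before coordinate $i$ is raised from $0$, the current point is at least $v_{i-1}$. By supermodularity, this step lowers $f$ by at most $\Delta_i$.
\end{proof}

Taking $n=k$ and expectations shows that, for supermodular $f$, no coupling of the two-point distributions gives more than $B(f)$. The third lemma is the source of the constant $c_k$.

\begin{lemma}\label{lem:partition}
If $0=\tau_0\le\tau_1\le\dots\le\tau_k=1$, then
\[
\sum_{j=1}^k(\tau_j-\tau_{j-1})\sqrt{\tau_j+\tau_{j-1}}\ \ge\ c_k^{-1/2},
\]
with equality for $\tau_j=j(j+1)/(k(k+1))$.
\end{lemma}
\begin{proof}
We use induction on $k$, the case $k=1$ being clear. The sum is homogeneous of degree $3/2$. Hence, for $k\ge2$, its minimum subject to $\tau_{k-1}=t$ is
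\[
\psi(t)=c_{k-1}^{-1/2}\,t^{3/2}+(1-t)\sqrt{1+t}.
\]
Because $9/c_{k-1}=8+2/(k(k-1))$, the derivative $\psi'(t)$ has the sign of
\[
\frac{9}{c_{k-1}}\,t(1+t)-(1+3t)^2=\frac{2t(1+t)}{k(k-1)}-(1-t)^2 .
\]
This expression increases on $[0,1]$ and vanishes at $t=(k-1)/(k+1)$, which therefore minimizes $\psi$. Scaling the optimal points for $k-1$ by this $t$ gives $\tau_j=j(j+1)/K$, where $K=k(k+1)$. Then $\tau_j-\tau_{j-1}=2j/K$ and $\tau_j+\tau_{j-1}=2j^2/K$, so the minimum is
\[
\frac{2\sqrt2}{K^{3/2}}\sum_{j=1}^kj^2=\frac{\sqrt2\,(2k+1)}{3\sqrt K}=c_k^{-1/2}.\qedhere
\]
\end{proof}

\begin{proposition}[Concave reciprocal]\label{prop:general}
Let $f$ be positive and continuously differentiable on $\cX$. Suppose that
\begin{itemize}
\item[\rm(a)] $f$ is nonincreasing and supermodular;
\item[\rm(b)] $1/f$ is concave;
\item[\rm(c)] $\partial f/\partial x_i$ is concave in $x_i$, for each $i$.
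\end{itemize}
Then $T(f)\le c_kB(f)$.
\end{proposition}
\begin{proof}
Fix $x\in\cX$ and put $t_i=(1-x_i/b_i)^+$. For $\tau\in[0,1]$, define $y(\tau)\in\cX$ by
\[
y_i(\tau)=b_i\ind\{\tau>t_i\}\quad(i<k),\qquad y_k(\tau)=x_k.
\]
Let $\tau_1\le\dots\le\tau_{k-1}$ be the numbers $t_1,\dots,t_{k-1}$ in increasing order, and set $\tau_0=0$ and $\tau_k=1$. On $(\tau_{j-1},\tau_j)$, the function $f(y(\tau))$ has a constant value $f_j$. If this interval is empty, take any $f_j>0$.

We first average over $\tau$ with the uniform density. For $i<k$ we have $\int_0^1y_i(\tau)\dd\tau=\min\{x_i,b_i\}\le x_i$. As $1/f$ is nondecreasing and concave, Jensen's inequality gives
\begin{equation}\label{eq:first}
\frac1{f(x)}\ge\int_0^1\frac{\dd\tau}{f(y(\tau))}=\sum_{j=1}^k\frac{\tau_j-\tau_{j-1}}{f_j}.
\end{equation}
Next we average with the density $2\tau$, under which $y_i(\tau)=0$ has probability $t_i^2$. Lemma~\ref{lem:chain} with $n=k-1$ gives
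\begin{equation}\label{eq:second}
\sum_{j=1}^k(\tau_j^2-\tau_{j-1}^2)f_j=\int_0^12\tau f(y(\tau))\dd\tau\le f(b_1,\dots,b_{k-1},x_k)+\sum_{i<k}\Delta_it_i^2.
\end{equation}
By the Cauchy--Schwarz inequality and Lemma~\ref{lem:partition},
\[
\Big(\sum_{j=1}^k\frac{\tau_j-\tau_{j-1}}{f_j}\Big)\Big(\sum_{j=1}^k(\tau_j^2-\tau_{j-1}^2)f_j\Big)
\ge\Big(\sum_{j=1}^k(\tau_j-\tau_{j-1})\sqrt{\tau_j+\tau_{j-1}}\Big)^2\ge\frac1{c_k}.
\]
Combining this with \eqref{eq:first}, \eqref{eq:second} and $\Delta_i\ge0$, we find that
\[
f(x)\le c_k\Big(f(b_1,\dots,b_{k-1},x_k)+\sum_{i<k}\Delta_i\,(1-x_i/b_i)^2\Big)\qquad\text{for all }x\in\cX.
\]
Now take expectations under any $\P\in\cP$. By (c) and Lemma~\ref{lem:one}, the first term in the parentheses contributes at most $f(v_k)+p_k\Delta_k$. By \eqref{eq:identity}, the sum contributes $\sum_{i<k}p_i\Delta_i$. These add up to $B(f)$ by \eqref{eq:B}.
\end{proof}

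\subsection{Bounding the expected waiting time with dependent rates}\label{sec:wait}
We use two known properties of the function $w$ on $[0,s)$.
\begin{itemize}
\item[(W1)] The derivatives $w'$, $w''$ and $w'''$ are nonnegative, and $w',w''>0$ on $(0,s)$.
\item[(W2)] The reciprocal $1/w$ is concave.
\end{itemize}
The inequality $w'''\ge0$ is \cite[Lemma~3]{EHHL}, whose proof covers all utilizations in $(0,1)$. Property (W2) is due to Harel and Zipkin \cite{HZ}. The Appendix contains a short proof of (W2) and of $w',w''>0$.

\begin{lemma}\label{lem:props}
On $\cX$, let $\lambda(x)\ge0$ be affine and nonincreasing, and let $\mu(x)$ be affine and nondecreasing, with $\lambda(0)<s\mu(0)$. Put $f(x)=W(s,\lambda(x),\mu(x))$. Then $1/f$ is concave, the partial derivatives of $f$ of orders one and three are nonpositive, and those of order two are nonnegative. In particular, $f$ satisfies {\rm(a)--(c)}.
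\end{lemma}
\begin{proof}
The function $1/W=\mu/w(\lambda/\mu)$ is the perspective of the concave function $1/w$, so it is jointly concave in $(\lambda,\mu)$. In the variables $(\lambda,-\mu)$, the functions $1/\mu$ and $\lambda/\mu$ are nonnegative together with all their partial derivatives. By (W1) and the chain and product rules, the same holds for $W=w(\lambda/\mu)/\mu$ up to order three. It remains to note that $\lambda$ and $-\mu$ are affine and nonincreasing in $x$.
\end{proof}

Proposition~\ref{prop:general} now gives the upper half of our main result.

\begin{theorem}[Second-order bound under arbitrary dependence]\label{thm:upper}
In Models I and II, for every $s\ge1$,
\[
B(W)\le T(W)\le c_kB(W)<\tfrac98B(W).
\]
\end{theorem}

Table~\ref{tab:num} illustrates the theorem for one arrival rate and one service rate. The tight bound under dependence lies between the last two columns. The second column is the tight bound under independence, from \cite[Theorem~3]{EHHL}.

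\begin{table}[ht]
\centering
\caption{Bounds for the M/M/2 queue. The arrival rate has mean $1.5$, standard deviation $0.1$ and range $[0,\overline\lambda]$. The service rate has mean $1.1$, standard deviation $0.05$ and range $[1,2]$.}\label{tab:num}
\medskip
\begin{tabular}{cccc}
\toprule
$\overline\lambda$ & Independent & $B(W)$ & $\frac{27}{25}B(W)$\\
\midrule
1.80 & 1.805 & 1.979 & 2.138\\
1.90 & 1.853 & 2.160 & 2.333\\
1.95 & 1.937 & 2.541 & 2.744\\
1.99 & 2.559 & 5.615 & 6.064\\
\bottomrule
\end{tabular}
\end{table}

The two obvious ways of applying \cite{EHHL} directly do not come within any constant factor of $T(W)$. To see this, fix the moments of the slacks and let the spare capacity at $x=0$ tend to zero. The mass at $x=0$ then dominates the expectation. By \eqref{eq:identity} this mass is at most $p_1$, and $X^*$ attains $p_1$. The product of the two-point distributions assigns only $p_1\cdots p_k$. Alternatively, in Model I one can treat the total arrival rate as a single variable with standard deviation $\sigma=\sum_i\sigma_i$ and mean slack $m=\sum_im_i$. That assigns $\sigma^2/(m^2+\sigma^2)$, which exceeds $p_1$ by an arbitrarily large factor when $k\ge2$ and $\sigma_1$ is small.

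\subsection{The constant cannot be improved}\label{sec:sharp}
We construct examples for the function
\[
f_0(x)=\frac1{1+x_1+\dots+x_k}
\]
and transfer them to the queue with the next lemma.

\begin{lemma}[Heavy-traffic embedding]\label{lem:embed}
Fix $\cX$, $\cP$ and $s$. In either model there are instances, indexed by small $\varepsilon>0$, whose slacks are positive multiples of $X_1,\dots,X_k$ and for which $\varepsilon W/f_0\to1$ uniformly on $\cX$ as $\varepsilon\downarrow0$.
\end{lemma}
\begin{proof}
In Model I, take service rate $1$ and $\Lambda_i=(s-\varepsilon)/k-\varepsilon X_i$. In Model II, take $M=1+\varepsilon X_k/s$ and $\Lambda_i=(s-\varepsilon)/(k-1)-\varepsilon X_i$ for $i<k$. All rates are positive for small $\varepsilon$, and the spare capacity $s\mu-\lambda$ equals $\varepsilon(1+\sum_iX_i)$. The claim follows from \eqref{eq:W}, because $C(s,a)\to1$ as $a\uparrow s$.
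\end{proof}

Rescaling a slack rescales $b_i$ and leaves $p_i$ unchanged. Therefore $\varepsilon T(W)\to T(f_0)$ and $\varepsilon B(W)\to B(f_0)$ along these instances.

\begin{theorem}[Sharpness]\label{thm:lower}
Fix $s\ge1$, $k\ge2$ and either model. The supremum of $T(W)/B(W)$ over all instances equals $c_k$.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:upper} and Lemma~\ref{lem:embed}, it suffices to approach the ratio $c_k$ for $f_0$. Put $K=k(k+1)$ and $t_j=j(j+1)/K$ for $0\le j\le k$. For small $\theta>0$, let
\[
X=\begin{cases}
(1-t_1,\dots,1-t_{k-1},\,0)&\text{with probability }\theta,\\
(1,\dots,1,\,\theta^{-2})&\text{with probability }1-\theta.
\end{cases}
\]
Let $\cP$ be defined by the means and variances of $X$, with $d_i=2$ for $i<k$ and $d_k=2\theta^{-2}$. Since $\sum_{i<k}t_i=(k-1)/3$, we have, as $\theta\downarrow0$,
\[
\frac{T(f_0)}{\theta}\ge\frac{\E[f_0(X)]}\theta\longrightarrow\frac1{1+\sum_{i<k}(1-t_i)}=\frac3{2k+1}.
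\]
The parameters of the two-point distributions are
\[
p_i=\frac{\theta(1-\theta)t_i^2}{1-\theta t_i(2-t_i)}\quad(i\le k),\qquad
b_i=\frac{1-\theta t_i(2-t_i)}{1-\theta t_i}\quad(i<k),\qquad b_k=\theta^{-2}.
\]
Thus $p_1<\dots<p_k$ and $p_i/\theta\to t_i^2$, while $b_i\to1$ for $i<k$. The scenario $v_k$ contributes at most $\theta^2$ to \eqref{eq:B}. Using $t_j^2-t_{j-1}^2=4j^3/K^2$, we obtain
\[
\frac{B(f_0)}\theta\longrightarrow\sum_{j=1}^k\frac{t_j^2-t_{j-1}^2}{j}=\frac4{K^2}\sum_{j=1}^kj^2=\frac{2(2k+1)}{3K}.
\]
The quotient of the two limits is $9K/(2(2k+1)^2)=c_k$.
\end{proof}

For Model II with $k=2$, the example has a simple reading. The servers are occasionally slow. The two-point distribution spends the variance of the arrival rate on a full demand peak, which it can afford on only one ninth of the slow days. The same variance pays for a peak one third as high on every slow day, and that is $8\%$ worse.

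\subsection{Extension to networks}\label{sec:broader}
The distribution of $X^*$ does not depend on $f$, so our upper bounds can be added. Consider an open Jackson network with known routing probabilities and any numbers of servers. Suppose that $k$ of the external arrival rates and service rates are uncertain, and that all nodes are stable throughout the ranges. The arrival rate at a node is a nonnegative linear combination of the external rates, so Lemma~\ref{lem:props} applies to every node. Summing the bounds of Proposition~\ref{prop:general} gives the following.

\begin{proposition}[Jackson networks]
In such a network, let $f$ be a linear combination of the expected waiting times at the nodes, with fixed nonnegative coefficients. Then $B(f)\le T(f)\le c_kB(f)$.
\end{proposition}

With the expected numbers of visits as coefficients, this bounds the expected time in the network of a customer who enters at a given node.

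\section{The true worst-case distribution}\label{sec:shape}
Section~\ref{sec:strict} shows that the gap between $B(W)$ and $T(W)$ is not confined to heavy traffic. Section~\ref{sec:support} determines how many scenarios the worst case needs.

\subsection{The two-point marginals are generically suboptimal}\label{sec:strict}
\begin{proposition}
In either model, $T(W)>B(W)$ whenever $p_1,\dots,p_k$ are not all equal.
\end{proposition}
\begin{proof}
Let $f$ be the waiting time as a function of the slacks. On $\prod_i[0,b_i]$ the total arrival rate is positive, because $b_i<d_i$. There, each mixed second derivative of $f$ equals $w''(a)/\mu^3$ or $(2w'(a)+aw''(a))/\mu^3$ with $a=\lambda/\mu$, and is positive by (W1).

Let $A=\{U>p_1\}$ and $G=(\partial f/\partial x_1)(X^*)$. Since $p_1<p_k$, on $A$ the vector $X^*$ takes both the value $v_k$ and some value $v_j$ with $1\le j<k$, with positive probability. Hence $G$ is not constant on $A$. Put $Z=\ind_A\,(G-\E[G\mid A])$. Then $\E[Z]=\E[ZX_1^*]=0$ and $\E[GZ]=\E[Z^2]>0$. Keep the other coordinates, and replace $X_1^*$ by
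\[
X_1=m_1+\kappa\,(X_1^*+rZ-m_1),\qquad \kappa=\big(1+r^2\E[Z^2]/\sigma_1^2\big)^{-1/2}.
\]
This preserves the mean and variance. For small $r>0$ it also preserves the range, since $0<b_1<d_1$ and $\kappa\le1$. As $\kappa=1-O(r^2)$, the new expectation is $B(W)+r\E[Z^2]+O(r^2)>B(W)$.
\end{proof}

\subsection{The number of scenarios}\label{sec:support}
With $2k$ moment constraints, Carath\'eodory's theorem gives a worst case with at most $2k+1$ support points. For $k=1$, these three points are reduced to two in \cite{EHHL}. The general count is as follows.

\begin{theorem}[Number of scenarios]\label{thm:support}
Fix $s$, $k$ and either model.
\begin{itemize}
\item[\rm(i)] In every instance, $T(W)$ is attained by a distribution with at most $k+1$ support points.
\item[\rm(ii)] For every $\eta>0$ there is an instance in which each distribution in $\cP$ with $n\le k$ support points has expected waiting time at most $(1+\eta)\frac{n}{k+1}\,T(W)$.
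\end{itemize}
\end{theorem}
\begin{proof}
(i) Let $f$ be the waiting time as a function of the slacks. The optimal value is a finite concave function of the vector of first and second marginal moments. Our vector is interior to the set of feasible ones, so this function has a supergradient there. Evaluating the supergradient inequality at point masses gives a quadratic $q(x)=\sum_iq_i(x_i)$ with $q\ge f$ on $\cX$ and $\E_\P[q(X)]=T(f)$ for all $\P\in\cP$. Hence $q=f$ on the support of any optimal distribution.

Since $f$ is continuous and supermodular, coupling the marginals of an optimal distribution comonotonically does not lower $\E[f(X)]$ \cite{Lor,Tchen}. So there is an optimal distribution whose support is totally ordered. Let $x\le x'$ be distinct points of this support. We claim that $x'$ has strictly more nonzero coordinates than $x$, which proves (i).

Suppose not, and put $h(r)=(q-f)(x+r(x'-x))$. Every coordinate with $x_i<x_i'$ then has $x_i>0$, so the line stays in $\cX$ for small negative $r$ as well. From $h\ge0$ and $h(0)=h(1)=0$ we get $h'(0)=0$ and $h'(1)\le0$. By Lemma~\ref{lem:props}, $h'$ is convex, so $h'\le0$ on $[0,1]$. Together with $h(0)=h(1)$, this forces $h=0$ on $[0,1]$. The waiting time along the line is a rational function of $r$, and must therefore be a polynomial. But as $r$ decreases, the spare capacity $s\mu-\lambda$ reaches zero at a finite value of $r$, where \eqref{eq:W} tends to infinity. This is a contradiction.

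(ii) By Lemma~\ref{lem:embed}, it suffices to treat $f_0$. For large $N$, choose the means and variances so that $b_i=N^i$ and $p_i=N^{i-1-k}$, and let $d_i=2b_i$. Each of the $k+1$ scenarios in \eqref{eq:B} contributes $(1+o(1))N^{-k}$. Thus
\begin{equation}\label{eq:many}
T(f_0)\ge(k+1-o(1))N^{-k}\qquad(N\to\infty).
\end{equation}
Now let a distribution in $\cP$ have an atom of mass $\pi$ at $x$. Put $S=1+\sum_ix_i$ and $\delta=N^{-1/2}$. We show that the contribution of this atom satisfies
\begin{equation}\label{eq:atom}
\pi/S\le(1-\delta)^{-3}N^{-k}.
\end{equation}
This is clear if $S\ge(1-\delta)N^k$. Otherwise there is a $j\in\{1,\dots,k\}$ such that $z=S/N^j$ lies in $[(1-\delta)/N,\,1-\delta]$. Since $x_j<S<b_j$, identity \eqref{eq:identity} gives $\pi(1-z)^2\le p_j$, and so
\[
\frac\pi S\le\frac{N^{-k}}{Nz(1-z)^2}.
\]
The denominator is log-concave in $z$, so it is smallest at an endpoint of the interval. It is at least $(1-\delta)(1-1/N)^2\ge(1-\delta)^3$ at the left endpoint, and equals $1-\delta$ at the right endpoint. This proves \eqref{eq:atom}. Summing over $n$ atoms and comparing with \eqref{eq:many} completes the proof.
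\end{proof}

\section{The delay before service}\label{sec:delay}
When queues are short, the waiting time consists mostly of service, and a relative guarantee for the delay alone is more informative. In this section we take Model I with service rate $1$. Let $\Lambda=\sum_i\Lambda_i$ be the total arrival rate, and let $\Lambda_i^*$ and $\Lambda^*$ be the rates that correspond to $X^*$. For a function $g$ of the total rate, we write $T(g)=\max_{\P\in\cP}\E_\P[g(\Lambda)]$ and $B(g)=\E[g(\Lambda^*)]$. The expected delay is $V(\lambda)=w(\lambda)-1$. It inherits (W1), but not (W2). Section~\ref{sec:k} finds the best constant that follows from (W1) alone, and Section~\ref{sec:bounded} improves on it for $s\neq2$.

\subsection{A convex derivative alone gives the factor $k$}\label{sec:k}
\begin{theorem}[Convex derivative]\label{thm:k}
Let $g$ be three times continuously differentiable on $[0,\sum_i\overline\lambda_i]$, with $g,g',g'',g'''\ge0$. Then $T(g)\le kB(g)$. For the delay in the {\rm M/M/2} queue, the supremum of $T(V)/B(V)$ over all instances of Model I equals $k$.
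\end{theorem}
\begin{proof}
By Taylor's formula, $g$ is a nonnegative mixture of the functions $1$, $\lambda$ and $((\lambda-a)^+)^2$ with $a\ge0$. The first two have the same expectation throughout $\cP$, so it suffices to treat the third.

The possible values of $(\Lambda_1^*,\dots,\Lambda_k^*)$ form a chain. Join consecutive values by segments, and extend the path at its ends in the directions $\pm(1,\dots,1)$. This monotone path contains a point $(a_1,\dots,a_k)$ with $\sum_ia_i=a$. In each scenario, the differences $\Lambda_i^*-a_i$ are then all nonnegative or all nonpositive. Therefore
\[
\E\big[((\Lambda-a)^+)^2\big]\le k\sum_i\E\big[((\Lambda_i-a_i)^+)^2\big]\le k\sum_i\E\big[((\Lambda_i^*-a_i)^+)^2\big]\le k\,\E\big[((\Lambda^*-a)^+)^2\big].
\]
The three steps use the Cauchy--Schwarz inequality, Lemma~\ref{lem:one} and the common sign, respectively.

For sharpness, fix $N>1$ and let $J$ be a Bernoulli variable with mean $\theta$. Define $\cP$ by the means and variances of $\Lambda_1=\dots=\Lambda_k=\varepsilon J$, giving stream $i$ the range $[0,\varepsilon N^i]$. (Here the streams are numbered by range.) This distribution has $\E[\Lambda^2]=k^2\theta\varepsilon^2$.

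The two-point rate $\Lambda_j^*$ has mean $\theta\varepsilon$ and second moment $\theta\varepsilon^2$. So it equals $\varepsilon N^j$ with probability at most $\theta N^{-2j}$, and otherwise lies in $[0,\theta\varepsilon]$. For $i<j$ it follows that $\E[\Lambda_i^*\Lambda_j^*]\le\theta\varepsilon^2(N^{i-j}+\theta)$. Hence
\[
\E[(\Lambda^*)^2]\le\theta\varepsilon^2\big(k+k^2(N^{-1}+\theta)\big).
\]
For $s=2$ we have $V(\lambda)=\lambda^2/(4-\lambda^2)$. Letting $\varepsilon\downarrow0$, and then $\theta\downarrow0$ and $N\to\infty$, shows that $T(V)/B(V)$ approaches $k$.
\end{proof}

\subsection{A bounded factor for all other numbers of servers}\label{sec:bounded}
The example above uses that the M/M/2 delay is quadratic in light traffic. For a power larger than two, the rounding argument of Section~\ref{sec:general} gives a bounded constant again.

\begin{proposition}[Convex root]\label{prop:root}
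Let $f\ge0$ be continuous, nonincreasing and supermodular on $\cX$, and suppose that $f^{1/n}$ is convex for some real $n>2$. Then
\[
T(f)\le\frac12\Big(\frac{n-1}{n-2}\Big)^{n-1}B(f).
\]
\end{proposition}
\begin{proof}
Fix $x$, put $t_i=(1-x_i/b_i)^+$, and now let $y_i(\tau)=b_i\ind\{\tau>t_i\}$ for all $i\le k$. The inequalities of Jensen and H\"older give
\[
f(x)\le\Big(\int_0^1f(y(\tau))^{1/n}\dd\tau\Big)^n\le\Big(\int_0^1(2\tau)^{-1/(n-1)}\dd\tau\Big)^{n-1}\int_0^12\tau f(y(\tau))\dd\tau.
\]
The first factor on the right is the stated constant. By Lemma~\ref{lem:chain}, the second is at most $f(v_k)+\sum_i\Delta_it_i^2$. By \eqref{eq:identity} and \eqref{eq:B}, the expectation of this bound is at most $B(f)$.
\end{proof}

The property that we need for the delay is proved in the Appendix.

\begin{lemma}\label{lem:root}
On $[0,s)$, the function $V^{2/5}$ is convex if $s=3$, and $V^{1/3}$ is convex if $s\ge4$.
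\end{lemma}

\begin{theorem}[Delay for $s\ne2$]
In Model I, for every $k$, we have $T(V)\le2B(V)$ if $s=1$ or $s\ge4$, and $T(V)\le\frac{3\sqrt3}2B(V)$ if $s=3$.
\end{theorem}
\begin{proof}
An increasing convex function of the total arrival rate is nonincreasing and supermodular in the slacks. For $s\ge3$, we can therefore apply Proposition~\ref{prop:root} and Lemma~\ref{lem:root}, with $n=5/2$ or $n=3$.

For $s=1$ we have $V(\lambda)=\sum_{j\ge1}\lambda^j$ and $\Lambda<1$. The first two terms satisfy $\E[\Lambda+\Lambda^2]\le2\E[\Lambda]=2\E[\Lambda^*]$. For $j\ge3$, Proposition~\ref{prop:root} with $n=3$ gives $\E[\Lambda^j]\le2\E[(\Lambda^*)^j]$. Summing proves the claim.
\end{proof}

\section{Conclusions and further research}\label{sec:concl}
When several rates are uncertain and their dependence is unknown, the two-point distributions of \cite{EHHL} are in general no longer extremal. For the expected waiting time in a queue that is stable throughout the ranges, their best coupling falls short by a factor of at most $c_k<9/8$, and this constant is exact for every number of servers. The convex derivative controls the number of worst-case scenarios, while the concave reciprocal keeps the loss bounded as the number of rates grows.

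Some questions remain. We do not claim that the constants for the delay with $s\ne2$ are sharp, and we have not treated the delay with an uncertain service rate. It would also be useful to have a comparable closed-form bound when the correlations are known. The coupling $X^*$ will usually violate such constraints, so a different family of scenarios is needed.

\begin{thebibliography}{99}
\bibitem{ADSY} S.~Agrawal, Y.~Ding, A.~Saberi and Y.~Ye (2009). Correlation robust stochastic optimization. arXiv:0902.1792.
\bibitem{ADL} A.~N. Avramidis, A.~Deslauriers and P.~L'Ecuyer (2004). Modeling daily arrivals to a telephone call center. \emph{Management Science} 50, 896--908.
\bibitem{Ben} G.~Bennett (1962). Probability inequalities for the sum of independent random variables. \emph{Journal of the American Statistical Association} 57, 33--45.
\bibitem{BD} J.~R. Birge and J.~H. Dul\'a (1991). Bounding separable recourse functions with limited distribution information. \emph{Annals of Operations Research} 30, 277--298.
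\bibitem{EHHL} W.~J.~E.~C. van Eekelen, G.~A. Hanasusanto, J.~J. Hasenbein and J.~S.~H. van Leeuwaarden (2025). Second-order bounds for the M/M/$s$ queue with random arrival rate. \emph{Queueing Systems} 109, article 3. arXiv:2310.09995.
\bibitem{Gra} W.~Grassmann (1983). The convexity of the mean queue size of the M/M/$c$ queue with respect to the traffic intensity. \emph{Journal of Applied Probability} 20, 916--919.
\bibitem{HZ} A.~Harel and P.~H. Zipkin (1987). Strong convexity results for queueing systems. \emph{Operations Research} 35, 405--418.
\bibitem{JK} G.~Jongbloed and G.~Koole (2001). Managing uncertainty in call centres using Poisson mixtures. \emph{Applied Stochastic Models in Business and Industry} 17, 307--318.
\bibitem{KN} M.~G. Kre\u{\i}n and A.~A. Nudel'man (1977). \emph{The Markov Moment Problem and Extremal Problems}. American Mathematical Society.
\bibitem{LC} H.~L. Lee and M.~A. Cohen (1983). A note on the convexity of performance measures of M/M/$c$ queueing systems. \emph{Journal of Applied Probability} 20, 920--923.
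\bibitem{LQZ} D.~Z. Long, J.~Qi and A.~Zhang (2024). Supermodularity in two-stage distributionally robust optimization. \emph{Management Science} 70, 1394--1409.
\bibitem{Lor} G.~G. Lorentz (1953). An inequality for rearrangements. \emph{American Mathematical Monthly} 60, 176--179.
\bibitem{Lov} L.~Lov\'asz (1983). Submodular functions and convexity. In \emph{Mathematical Programming: The State of the Art}, 235--257. Springer.
\bibitem{MRZ} H.-Y. Mak, Y.~Rong and J.~Zhang (2015). Appointment scheduling with limited distributional information. \emph{Management Science} 61, 316--334.
\bibitem{NPR} K.~Natarajan, D.~Padmanabhan and A.~Ramachandra (2023). Distributionally robust optimization through the lens of submodularity. Preprint.
\bibitem{Tchen} A.~H. Tchen (1980). Inequalities for distributions with given marginals. \emph{Annals of Probability} 8, 814--827.
\bibitem{Whitt} W.~Whitt (2006). Staffing a call center with uncertain arrival rate and absenteeism. \emph{Production and Operations Management} 15, 88--102.
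\end{thebibliography}

\appendix
\section{Proofs of (W2) and Lemma~\ref{lem:root}}
Let $\mu=1$ and $0<\lambda<s$. Write $C=C(s,\lambda)$ and
\[
\delta=s-\lambda,\qquad y=\delta^2/\lambda,\qquad z=y+2-C.
\]
The Erlang-C formula reads $1/C=1+\delta R$, where $R=(s-1)!\,\lambda^{-s}\sum_{j<s}\lambda^j/j!$ satisfies $R'=-(\delta R+1)/\lambda$. Hence $\delta C'=C(y+1-C)$. Since $V=C/\delta$, we get $(\log V)'=s/\lambda-1+2/\delta-V$, and so
\begin{equation}\label{eq:logV}
\delta(\log V)'=z,\qquad \delta^2(\log V)''=2-\frac{ys}\lambda-Cz.
\end{equation}
The function $C$ is convex in $\lambda$ \cite{LC} and equals $1$ at $\lambda=s$. Thus $C+\delta C'\le1$, that is,
\begin{equation}\label{eq:Cz}
Cz\le1.
\end{equation}
Let $\xi>1$ solve $\xi+1/\xi=y+2$. Inequality \eqref{eq:Cz} says that $(C-\xi)(C-1/\xi)\ge0$. As $C\le1$, we conclude that $C\le1/\xi$ and $z\ge\xi$. We also use the identity
\begin{equation}\label{eq:load}
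\frac s\lambda+\frac\lambda s=2+\frac ys.
\end{equation}

\begin{proof}[Proof of {\rm(W2)}]
By \eqref{eq:load}, $s/\lambda\le\xi$, so that $ys/\lambda\le y\xi=(\xi-1)^2\le(z-1)^2$. Then \eqref{eq:logV} and \eqref{eq:Cz} give
\[
\delta^2\,\frac{V''}V=z^2+2-\frac{ys}\lambda-Cz\ge z^2+1-(z-1)^2=2z.
\]
Thus $w'=Cz/\delta^2>0$ and $w''\ge2Cz/\delta^3>0$. The expected number of idle servers, $\delta$, is at least the probability $1-C$ that some server is idle. Hence $w=(\delta+C)/\delta\ge1/\delta$. Using \eqref{eq:Cz} once more,
\[
ww''\ge\frac{2Cz}{\delta^4}\ge\frac{2(Cz)^2}{\delta^4}=2(w')^2,
\]
which is equivalent to $(1/w)''\le0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:root}]
By \eqref{eq:logV}, $V^{1/n}$ is convex if $z^2/n\ge ys/\lambda-2+Cz$ for all $\lambda\in(0,s)$. By \eqref{eq:Cz} and \eqref{eq:load}, the right-hand side is at most $y^2/s+2y-1$. Moreover,
\[
z^2\ge\xi^2=(y+2)^2-2-\xi^{-2}\ge y^2+4y+1.
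\]
The cases $s=3$ and $s\ge4$ now follow, respectively, from
\begin{align*}
\tfrac25(y^2+4y+1)-\big(\tfrac13y^2+2y-1\big)&=\tfrac1{15}\big((y-3)^2+12\big)>0,\\
\tfrac13(y^2+4y+1)-\big(\tfrac14y^2+2y-1\big)&=\tfrac1{12}(y-4)^2\ge0.\qedhere
\end{align*}
\end{proof}

\end{document}
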